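# Differentially Private Training of Wide Neural Networks with Arbitrary Node Scaling: Infinite-Width Limits, Hyperparameter Transfer and Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private stochastic gradient descent (DP-SGD) on wide ReLU networks of any depth, in which every hidden node has its own fixed scale. We classify the infinite-width limits at a fixed sample size and privacy budget, and prove that optimal hyperparameters transfer along every convergent sequence of scalings. Features can be learnt in the limit *if and only if* some node keeps a non-vanishing share of the variance of its layer. This excludes the maximal update parameterisation and identifies the scalings that can replace it. With one hidden layer, the largest share also governs the sample size needed to learn a single ReLU privately, and this sample size can be made independent of the width.

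## 1 Introduction

Much of the theory of large neural networks rests on their infinite-width limits. Under the Neural Tangent Kernel (NTK) parameterisation, the limit is a kernel method (Jacot et al., 2018). Under the maximal update parameterisation ($\mu$P), the limit learns features (Yang & Hu, 2021), and hyperparameters tuned on a narrow network can be reused on a wide one (Yang et al., 2022). A counterpart of $\mu$P for DP-SGD (Abadi et al., 2016) would be valuable, since private training is expensive to tune (Wang, Bu & Zhang, 2026). However, DP-SGD bounds the total norm of each gradient while adding noise to every weight, and there is disagreement on whether large models help or harm it. Li et al. (2022) and Bombari & Mondelli (2025) asked when its performance survives growth in model size. They gave answers for convex models, whose features are fixed. To our knowledge, it has remained open whether any parameterisation gives DP-SGD an infinite-width limit that learns features.

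**Main contributions.** We settle this question for fully connected ReLU networks. Node $j$ of layer $l$ is scaled by $\sqrt{\lambda^l_j}$, where the $\lambda^l_j$ are non-increasing in $j$ and sum to one. We regard $\lambda^l$ as a point of the Kingman simplex

$$\mathcal K=\Big\{\lambda_1\ge\lambda_2\ge\dots\ge0:\ \textstyle\sum_j\lambda_j\le1\Big\},$$

which is compact in the supremum norm. Let $\lambda_*=\max_l\lambda_1^l$. We prove three results.

1. With $L$ hidden layers, the infinite-width limits of DP-SGD are indexed by $\mathcal K^L$. The risk converges uniformly over compact sets of hyperparameters, so optimal hyperparameters transfer.
2. At any depth, private feature learning is possible in the limit if and only if $\lambda_*$ stays bounded away from zero. The negative half allows the initialisation, learning rates, clipping and number of steps to depend arbitrarily on the width.
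3. With one hidden layer and privacy level $\mu$, learning a single ReLU takes a sample size of order $1/(\mu\sqrt{\lambda_*})$, unless the sample is already large enough for a kernel method. The upper and lower bounds hold for every scaling. They agree up to factors polynomial in the dimension, the inverse accuracy and $\log(2/\lambda_*)$.

In particular, consider the asymmetrical scalings of Caron et al. (2025),

$$\lambda_{m,j}=\frac\gamma m+(1-\gamma)\frac{\tilde\lambda_j}{\sum_{k\le m}\tilde\lambda_k},\qquad j\le m,\tag{1}$$

where $\tilde\lambda$ is a non-increasing probability sequence. They provide a private counterpart of $\mu$P whenever $\gamma<1$. Every point of $\mathcal K$ is a limit of scalings of the form (1), so no other scaling leads to a new limit.

**Organisation of the paper.** After reviewing the literature in Section 2, we define the networks and the algorithm in Section 3. Section 4 treats training on noise alone, and Section 5 deduces the limits of DP-SGD from it. Section 6 is devoted to feature learning. The main text outlines the arguments, and the Supplementary Material gives them in full.

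**Notations.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\bar w=w/|w|$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a function $f$ on $\mathbb R^d$, we set $\|f\|^2=\mathbb E f(g)^2$ with $g\sim\mathcal N(0,I_d)$. The distance $d_{\rm BL}$ between two laws is the largest difference in expectation of a 1-Lipschitz function with values in $[0,1]$. It is a complete metric for weak convergence. The positive constants $c,C$ may change from line to line, and $c_L,C_L$ depend only on the depth.

## 2 Related work

**Model size in private learning.** Worst-case bounds for private convex optimisation grow with the number of parameters (Bassily et al., 2014). This dependence can be avoided for generalised linear models (Song et al., 2021), under restricted Lipschitz continuity (Li et al., 2022), and for random features (Bombari & Mondelli, 2025). Ye et al. (2023) study the effect of width and initialisation on privacy bounds. Wang, Zhou, Liznerski & Kloft (2026) determine a range of admissible widths for private Kolmogorov–Arnold networks under NTK separability. Experimentally, Tramèr & Boneh (2021) found that fixed features can beat privately learnt ones, whereas De et al. (2022) obtained gains from larger models.

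**Hyperparameter transfer.** Yang & Hu (2021) classified the non-private limits of parameterisations that treat the nodes of a layer alike. Hayou (2025) proved learning-rate transfer under $\mu$P for linear networks. For private training, Wang, Bu & Zhang (2026) choose layer-wise learning rates so that the noisy updates meet the spectral condition behind $\mu$P. We show that, for DP-SGD at a fixed sample size and budget, no choice of layer-wise rates makes the limiting feature kernels depend on the data.

**Asymmetrical scaling.** Wolinski et al. (2020) used unequal node scales for pruning. Lee et al. (2023) obtained random limiting kernels for untrained deep networks with random scales. Caron et al. (2025) proved global convergence and feature learning for non-private shallow networks under (1). We use their separation of the kernel into a part that averages out and a part carried by individual nodes.

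**Proof techniques.** Comparing training with a run driven by noise alone is the idea behind the junk flow of Abbe & Sandon (2020). We use it in the manner of Le Cam's third lemma. Our kernel concentration step follows Daniely et al. (2016). A single ReLU is known to be hard for kernel methods (Yehudai & Shamir, 2019; Ghorbani et al., 2021). Our upper bound draws on alignment from a small initialisation (Maennel et al., 2018; Xu & Du, 2023) and on the balancing of layers (Du et al., 2018).

## 3 Problem setup

### 3.1 Statistical model

Let $\sigma(z)=\sqrt2\max(z,0)$ and $\sigma'(z)=\sqrt2\,\mathbf 1_{\{z>0\}}$. Gradients are defined by the chain rule with this convention. Let $\mathcal K_0$ be the dense subset of $\mathcal K$ formed by the finitely supported sequences that sum to one. For $\lambda=(\lambda^1,\dots,\lambda^L)\in\mathcal K_0^L$, the network is

$$\phi^0=x,\qquad z^l=W_l\phi^{l-1},\qquad \phi^l_j=\sqrt{\lambda^l_j}\,\sigma(z^l_j),\qquad f(x;W)=W_{L+1}\phi^L\in\mathbb R.$$

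The width of layer $l$ is the number of positive entries of $\lambda^l$.

### 3.2 Training

Fix data $(x_i,y_i)_{i\le n}$, a loss $\ell$, and batches $B_1,\dots,B_T$. Let $\xi_0,\dots,\xi_T$ be independent standard Gaussian vectors in parameter space. Set $U_0=\xi_0$. At step $t\ge1$, DP-SGD releases

$$U_t=V_t+\xi_t,\qquad V_t=\frac1{\nu_t}\sum_{i\in B_t}\frac{g_{t,i}}{\max(C_t,|g_{t,i}|)},\qquad g_{t,i}=\omega\nabla_W\,\ell\big(f(x_i;W^{t-1}),y_i\big).\tag{2}$$

Here $C_t>0$ is the clipping threshold and $\nu_t>0$ is the noise multiplier. The operator $\omega$ multiplies the block of layer $l$ by a scalar $\omega_l$. The iterates are

$$W_l^t=\sum_{u=0}^t\beta^l_{t,u}U_{u,l},\qquad\text{and we put}\quad s_{l,t}^2=\sum_{u=0}^t(\beta^l_{t,u})^2.\tag{3}$$

The coefficients $\beta$ encode the initial variances, layer-wise learning rates, schedules, momentum and weight decay. The $\omega_l$ account for multipliers in front of the layers. The standard, NTK and $\mu$P parameterisations all have $\lambda^l_j=1/m$, with different choices of $\beta$ and $\omega$. We write $h=(\beta,\omega,(C_t),(\nu_t))$ for the hyperparameters.

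Privacy enters through the quantity

$$R^2=\sum_{t=1}^T|B_t|^2/\nu_t^2,\qquad\text{which satisfies}\quad\sum_t|V_t|^2\le R^2.\tag{4}$$

With respect to zeroing out one example, the algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) with $\mu^2=\max_i\sum_{t:\,i\in B_t}\nu_t^{-2}$ (Dong et al., 2022). Since $|B_t|\le n$, we have $R\le n\mu$.

Random batches are handled by conditioning. Under Poisson sampling at rate $q\ge1/n$, the Rényi accountant of order two charges $\epsilon_2=\sum_t\log(1+q^2(e^{1/\nu_t^2}-1))$ (Mironov et al., 2019). Hence $\mathbb ER^2\le2n^2q^2\sum_t\nu_t^{-2}\le2n^2(e^{\epsilon_2}-1)$. In both cases, fixing the sample size and the budget bounds $R$.

### 3.3 Main assumptions

The first two assumptions are in force throughout.

**Assumption 3.1 (Data and loss).** All inputs are non-zero, and $u\mapsto\ell(u,y)$ has a continuous derivative $\ell'(u,y)$.

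**Assumption 3.2 (Hyperparameters).** The hyperparameters and the batches do not depend on the $\xi_t$, and $s_{l,t}>0$ for all $l\le L$ and all $t$.

The output layer is allowed to start at zero. The third assumption is used only in Theorem 6.3.

**Assumption 3.3 (Single ReLU).** The examples are iid, and $x$ is uniform on the sphere of radius $\sqrt d$. For a unit vector $w_\star$ and $f_\star(x)=\sigma(w_\star\cdot x)$, we have $\mathbb E[y\mid x]=f_\star(x)$ and $|y-f_\star(x)|\le1$.

By homogeneity, $\|f-f_\star\|^2$ is then the excess squared risk of a network $f$.

## 4 The null run and its limit

**Likelihood ratio.** Let $P$ be the law of $(U_0,\dots,U_T)$. Let $Q$ be its law in the *null run*, where $U_t=\xi_t$ and the data play no role. Under both laws, we regard $W^t$ and $V_t$ as the functions of the $U_u$ given by (2) and (3).

**Proposition 4.1.** *The density of $P$ with respect to $Q$ is*

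$$\Lambda=\exp\Big(\sum_{t=1}^T\big(V_t\cdot U_t-\tfrac12|V_t|^2\big)\Big).$$

*Moreover, $\mathrm{KL}(P\|Q)\le R^2/2$ and $\mathbb E_Q\Lambda^2\le e^{R^2}$.*

*Proof.* Given the past, $U_t$ is $\mathcal N(V_t,I)$ under $P$ and $\mathcal N(0,I)$ under $Q$. This gives the density and $\mathrm{KL}(P\|Q)=\frac12\mathbb E_P\sum_t|V_t|^2$. Also, $\Lambda^2\exp(-\sum_t|V_t|^2)$ is the probability density associated with the drifts $2V_t$. Both bounds now follow from (4). ∎

Fix a finite set $\mathcal X$ of inputs containing the training inputs. Let $O$ collect the predictions $f(x;W^t)$ and the feature products $\phi^l(x;W^t)\cdot\phi^l(x';W^{t'})$, for $x,x'\in\mathcal X$ and all $l,t,t'$. Define

$$J_{t,u}(x)=\omega\nabla f(x;W^t)\cdot U_u,\qquad\Theta_t(x,x')=\omega\nabla f(x;W^t)\cdot\omega\nabla f(x';W^t).$$

With $\ell'_{t,i}=\ell'(f(x_i;W^{t-1}),y_i)$, we have $V_t=\sum_{i\in B_t}\alpha_{t,i}\,\omega\nabla f(x_i;W^{t-1})$, where

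$$\alpha_{t,i}=\frac{\ell'_{t,i}}{\nu_t\max\big(C_t,\ |\ell'_{t,i}|\,\Theta_{t-1}(x_i,x_i)^{1/2}\big)}.$$

Consequently,

$$\log\Lambda=\sum_t\Big(\sum_{i\in B_t}\alpha_{t,i}J_{t-1,t}(x_i)-\frac12\sum_{i,i'\in B_t}\alpha_{t,i}\alpha_{t,i'}\Theta_{t-1}(x_i,x_{i'})\Big).\tag{5}$$

Thus $\Lambda$ is a continuous function of $h$ and of the statistic $S=(O,J,\Theta)$. The dimension of $S$ does not depend on the widths.

**Limiting null run.** Let $\mathcal H$ be a compact set of hyperparameters satisfying Assumption 3.2, with $T$ fixed.

**Proposition 4.2.** *The law of $S$ under $Q$ extends to a $d_{\rm BL}$-continuous function of $(\lambda,h)\in\mathcal K^L\times\mathcal H$. Each moment of $S$ is bounded on this set. For fixed $h$, distinct points of $\mathcal K^L$ give distinct laws of $O$.*

The proof is in Appendix B. In layer $l$, the missing mass $1-\sum_j\lambda_j^l$ contributes through an expectation, while each positive $\lambda^l_j$ contributes a random term of its own.

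## 5 Infinite-width analysis for DP-SGD

The next theorem describes the limits of the actual training run. It places no restriction on the size of the learning rates.

**Theorem 5.1 (Classification of limits).** *The law of $O$ under DP-SGD extends uniquely to a $d_{\rm BL}$-continuous function of $(\lambda,h)\in\mathcal K^L\times\mathcal H$. At every point, it is obtained by reweighting the law in Proposition 4.2 by the density (5).*

By compactness, every sequence of scalings has a subsequence along which training converges, and the limit depends only on the limiting point of $\mathcal K^L$. Distinct points are already distinguished by the null run. All sequences of equal scalings converge to the single point $\lambda=0$, whereas (1) converges to $(1-\gamma)\tilde\lambda$.

Let $\mathcal R(\lambda,h)$ be the expectation of a bounded continuous test loss of $f(\cdot;W^T)$. The expectation is over the noise, and over any fixed distribution of the data, the batches and the test example.

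**Corollary 5.2 (Hyperparameter transfer).** *For every $\varepsilon>0$, there is $\delta>0$ with the following property. If $\lambda,\lambda'\in\mathcal K_0^L$ satisfy $\max_{l,j}|\lambda^l_j-\lambda'^l_j|\le\delta$, and $\hat h$ minimises $\mathcal R(\lambda,\cdot)$ over $\mathcal H$, then*

$$\mathcal R(\lambda',\hat h)\le\min_{h\in\mathcal H}\mathcal R(\lambda',h)+\varepsilon.$$

Under (1), hyperparameters tuned at one sufficiently large width are therefore near-optimal at all larger widths. This covers the clipping thresholds and the noise schedule as well as the learning rates.

**Sketch of the proof.** Limits of trained networks are usually derived by following the gradients step by step. At depth greater than one, this requires tracking the dependence that training creates between the weights. The privacy noise lets us avoid this. Under $Q$, the layers are independent and Gaussian, so the limit can be computed one layer at a time. The data enter only through (5), which is continuous in $S$ and has a second moment bounded independently of the widths. Convergence under $Q$ therefore passes to $P$. See Appendix B.

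## 6 Feature learning analysis

### 6.1 Definitions

Under DP-SGD, the features move even in the null run, so their distance from initialisation does not measure learning. We compare the feature kernel with that of the null run instead. For unit vectors $x,x'$, let

$$K^l(x,x')=\frac{\phi^l(x;W^T)\cdot\phi^l(x';W^T)}{s_{1,T}^2\cdots s_{l,T}^2}.$$

The denominator is the expected squared norm of $\phi^l(x;W^T)$ in the null run.

**Definition 6.1 (Private feature learning).** The *feature response* of a run is

$$\mathcal F=\max_{l\le L}\ \sup_{|x|=|x'|=1}d_{\rm BL}\big(\mathrm{Law}_P\,K^l(x,x'),\ \mathrm{Law}_Q\,K^l(x,x')\big).$$

A sequence of scalings *admits private feature learning* if there is a corresponding sequence of runs with $R$ bounded and $\liminf\mathcal F>0$. The data, the loss, $T$ and $h$ may all vary along the sequence.

This is a weak requirement, which strengthens the negative result below. Section 6.3 gives a positive result in terms of risk.

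### 6.2 Networks of any depth

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ for $\theta\in[0,\pi]$, and let $\kappa^{\circ l}$ be its $l$-fold iterate.

**Theorem 6.2 (Feature learning).** *Let $\lambda\in\mathcal K_0^L$.*

*(a) For every run, every $l\le L$ and all unit vectors $x,x'$,*

$$\mathbb E_P\min\big(1,\ |K^l(x,x')-\kappa^{\circ l}(x\cdot x')|\big)\le C_L(1+R)\sqrt{\lambda_*}.$$

*Moreover, $\mathcal F\le C_L(1+R)\sqrt{\lambda_*}$.*

*(b) There is a run with $R=1$ and $\mathcal F\ge c_L\lambda_*^6$.*

*Hence a sequence of scalings admits private feature learning if and only if $\liminf\lambda_*>0$.*

Without privacy, $\mu$P and asymmetrical scaling both lead to feature learning. Under DP-SGD, the feature kernels of a $\mu$P network tend to those of an untrained network, whatever the data.

**Sketch of the proof.** Under $Q$, moving a kernel entry by $u$ has probability of order $\exp(-c_Lu^2/\lambda_*)$. Training has only $R^2/2$ units of relative entropy to spend, which gives (a). For (b), one gradient step moves the pre-activation of the largest node by a non-negligible symmetric amount. By convexity, this increases the expected squared norm of the features. See Appendix C.

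### 6.3 Learning a single ReLU

Now let $L=1$, so that $f(x)=\sum_j\sqrt{\lambda_j}\,a_j\sigma(w_j\cdot x)$ and $\lambda_*=\lambda_1$. Both layers are trained, and $f$ denotes the final network.

**Theorem 6.3 (Upper bound).** *There are absolute constants $A_0,d_0$ with the following property. Suppose that Assumption 3.3 holds with $d\ge d_0$. Let $\lambda\in\mathcal K_0$, $\varepsilon\in(0,1)$, $\mu>0$ and $M=A_0\varepsilon^{-1}\log(2/\lambda_1)$. Suppose that $n\ge3$ satisfies*

$$\frac n{\log n}\ge d^2M^3\qquad\text{and}\qquad n\mu\ge\frac{d^{3/2}M^5}{\sqrt{\lambda_1}}.$$

*Then there is a $\mu$-GDP full-batch run on the squared loss, with a constant learning rate, a constant clipping threshold and $O(\log(M/\lambda_1))$ steps, such that*

$$\big\|\,f/\|f\|-f_\star\big\|^2\le\varepsilon$$

*with probability at least $0.9$. Its hyperparameters depend neither on $w_\star$ nor on the observed examples.*

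The norm $\|f\|$ is an explicit function of the weights, so the final normalisation uses no data. The next theorem allows any final rescaling.

**Theorem 6.4 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k$ be even with $2\le k\le d/16$. Consider any run with $R\ge1$ such that*

$$R^2+\log(2nT)\le c/\lambda_1\qquad\text{and}\qquad R^2\le(cd/k)^{k-1}.$$

*Then, for every dataset and every unit vector $w_\star$, with probability at least $0.9$,*

$$\min_{\alpha\in\mathbb R}\|\alpha f-f_\star\|^2\ge ck^{-5/2}.$$

Under (1) with $\gamma<1$, we have $\lambda_1\ge(1-\gamma)\tilde\lambda_1$. A sample of size $\tilde O(d^2+d^{3/2}/\mu)$ then achieves any fixed accuracy at every width. This remains true when most of the variance is spread over an unbounded number of noisy nodes.

Suppose instead that $\lambda_1\to0$ and $\log T=o(1/\lambda_1)$. Then, for every $q$, there is an accuracy that sufficiently wide networks cannot reach with $n\mu\le d^q$ when $d$ is large.

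**Sketch of the proofs.** For the lower bound, clipping shares a fixed budget among the nodes. When $\lambda_1R^2$ is small, the share of node $j$ remains of order $\lambda_j$ throughout training. No node can then align with $w_\star$. An entropy argument shows that training cannot cancel the degree-$k$ noise of the network either, so rescaling does not help.

For the upper bound, node $j$ grows geometrically, at a rate proportional to $\sqrt{\lambda_j}$. Its distance from the target ray grows at most like the square root of this growth factor. We stop once the nodes that have grown dominate the output. See Appendices D and E.

## 7 Discussion, limitations and further work

DP-SGD has an infinite-width limit at every point of $\mathcal K^L$, and hyperparameters transfer near each of them. The point $\lambda=0$ is the only one at which features cannot be learnt, and every parameterisation with equal node scales converges to it.

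Our analysis concerns ReLU networks without biases, with noise that is independent across coordinates and steps. It does not cover optimisers that are nonlinear in the released gradients, such as Adam. The bound on $R$ assumes that the noise is calibrated by composition, and an analysis of the last iterate might justify less noise.

Corollary 5.2 is for a fixed number of steps and gives no rate. At depth greater than one, we show that the data can affect the features, but we give no positive risk guarantee. Theorems 6.3 and 6.4 do not match in their dependence on $d$ and $\varepsilon$. Finally, we have not run experiments, and it remains to be seen which points of $\mathcal K^L$ perform best on real data.

# Supplementary Material

Appendix A lists the standard facts that we use. Appendix B establishes the limits and hyperparameter transfer, and Appendix C proves the criterion for feature learning. Appendices D and E prove the lower and upper bounds for a single ReLU. Auxiliary symbols are local to each appendix.

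## A Useful bounds and identities

**Entropy inequalities.** For a bounded random variable $Y$ and an event $E$,

$$\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y,\qquad P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{S.1}$$

**Gaussian lower tail** (Laurent & Massart, 2000, Lemma 1). If $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\ne0$, then

$$\Pr\big(|X|^2\le\tfrac12\operatorname{tr}\Sigma\big)\le\exp\big(-(\operatorname{tr}\Sigma)^2/(16|\Sigma|^2)\big).\tag{S.2}$$

**Moments.** Let $g\sim\mathcal N(0,I_d)$, let $u$ be a unit vector, and let $p\le d/2$ be even. Then

$$\big\||g|^{-1}\big\|_p\le\sqrt{2/d},\qquad\|\bar g\cdot u\|_p\le C\sqrt{p/d}.\tag{S.3}$$

**Arc-cosine formula** (Cho & Saul, 2009). We have $\mathbb E[\sigma(w\cdot g)\sigma(w'\cdot g)]=|w||w'|\kappa(\bar w\cdot\bar w')$, and $\kappa$ is 1-Lipschitz. If $\theta$ is the angle between $w$ and $w_\star$, differentiation gives

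$$G(w):=\mathbb E[f_\star(g)\sigma'(w\cdot g)g]=\frac{(\pi-\theta)w_\star+\sin\theta\,\bar w}\pi.\tag{S.4}$$

**Hermite components.** The degree-$k$ Hermite subspace of $L^2(\mathcal N(0,I_d))$ is isometric to the space of symmetric $k$-tensors. Under this isometry, for even $k\ge2$, the projection of $\sigma(w\cdot x)$ is

$$b_k|w|\,\bar w^{\otimes k},\qquad\text{where}\quad b_k^2=\frac{((k-3)!!)^2}{\pi\,k!}\ge ck^{-5/2}.\tag{S.5}$$

## B Proofs of the results on infinite-width limits

### B.1 Proof of Proposition 4.2

We work under $Q$. Constants in this subsection may depend on everything except $\lambda$ and the choice of $h\in\mathcal H$.

**Step 1: a recursion for Gram matrices.** Introduce further independent standard Gaussian vectors $U_{T+1},\dots,U_{T+N}$. For $t\le T$, $x\in\mathcal X$ and $u\le T+N$, write $\phi^l_{t,x}=\phi^l(x;W^t)$. Starting from $\dot\phi^0=0$, define

$$z^l_{t,x}=W^t_l\phi^{l-1}_{t,x},\qquad\dot z^l_{t,x,u}=W^t_l\dot\phi^{l-1}_{t,x,u}+\omega_lU_{u,l}\phi^{l-1}_{t,x},\qquad\dot\phi^l_{t,x,u}=\sqrt{\lambda^l}\,\sigma'(z^l_{t,x})\,\dot z^l_{t,x,u},$$

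where the last product is coordinate-wise. By the chain rule, $z^{L+1}_{t,x}=f(x;W^t)$ and $\dot z^{L+1}_{t,x,u}=J_{t,u}(x)$.

Let $\Gamma^l$ be the Gram matrix of all the vectors $\phi^l_{t,x}$ and $\dot\phi^l_{t,x,u}$. The blocks $U_{u,l}$ are independent of the lower layers. Given those layers, the arrays $(z^l_j,\dot z^l_j)$ are therefore iid centred Gaussian across nodes $j$. Their covariance $A_l=A_l(\Gamma^{l-1},h)$ is polynomial in its arguments. It is positive semi-definite whenever $\Gamma^{l-1}$ is.

Let $\Psi(z,\dot z)$ be the outer square of the vector with entries $\sigma(z_{t,x})$ and $\sigma'(z_{t,x})\dot z_{t,x,u}$. With independent standard Gaussian vectors $g,g_{l,j}$, the joint law of the Gram matrices is generated by

$$\Gamma^l=\Big(1-\sum_j\lambda^l_j\Big)\mathbb E_g\Psi(A_l^{1/2}g)+\sum_j\lambda^l_j\Psi(A_l^{1/2}g_{l,j}).\tag{S.6}$$

The outputs are $(z^{L+1},\dot z^{L+1})=A_{L+1}^{1/2}g_{L+1,1}$. The first term of (S.6) vanishes on $\mathcal K_0^L$, and we take (S.6) as the definition on all of $\mathcal K^L$.

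Since $|\Psi(v)|\le2|v|^2$, Minkowski's inequality gives $\|\,|\Gamma^l|\,\|_p\le C_p\|\,|\Gamma^{l-1}|\,\|_p$. All moments of $(O,J)$ are thus bounded uniformly.

**Step 2: continuity.** Call a covariance $A$ *regular* if $\operatorname{Var}z_{t,x}=0$ implies $\operatorname{Var}\dot z_{t,x,u}=0$ for all $u$. The map $(z,\dot z)\mapsto\sigma'(z)\dot z$ is continuous wherever $z\ne0$ or $\dot z=0$. So if $A'\to A$ and $A$ is regular, dominated convergence gives $\Psi(A'^{1/2}g)\to\Psi(A^{1/2}g)$ in $L^1$.

Each $A_l$ with $l\le L$ is regular. For $l=1$, we have $\operatorname{Var}z_{t,x}=s_{1,t}^2|x|^2>0$. For $l>1$, a zero variance forces the diagonal entry of $\Gamma^{l-1}$ belonging to $\phi_{t,x}$ to vanish. Then $z_{t,x}\le0$ in every term of (S.6) at layer $l-1$ that has positive weight, almost surely so in the expectation term. Hence the diagonal entries belonging to $\dot\phi_{t,x,u}$ vanish too, and $\operatorname{Var}\dot z^l_{t,x,u}=0$.

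Run (S.6) for $(\lambda,h)$ and $(\lambda',h')$ with the same Gaussian vectors. Its right-hand side equals $\mathbb E\Psi+\sum_j\lambda^l_j(\Psi_j-\mathbb E\Psi)$, where $\Psi_j=\Psi(A_l^{1/2}g_{l,j})$, and the summands are independent and centred. Changing first the covariance and then the scaling, we obtain

$$\mathbb E\big[|\Gamma'^l-\Gamma^l|\ \big|\ A_l,A_l'\big]\le\mathbb E_g\big|\Psi(A_l'^{1/2}g)-\Psi(A_l^{1/2}g)\big|+C|A_l|\Big(\sum_j(\lambda'^l_j-\lambda^l_j)^2\Big)^{1/2}.$$

The last sum is at most $2\max_j|\lambda'^l_j-\lambda^l_j|$.

Let $(\lambda',h')\to(\lambda,h)$. By induction on $l$, passing to almost surely convergent subsequences, $\Gamma'^l\to\Gamma^l$ in probability. The outputs then converge as well. So the law of $(O,J)$, including the auxiliary directions, is continuous on the compact set $\mathcal K^L\times\mathcal H$, and hence uniformly continuous.

**Step 3: the tangent kernel.** Let $\lambda\in\mathcal K_0^L$. Given $U_0,\dots,U_T$, the vectors $(J_{t,u}(x))_{x\in\mathcal X}$ for $u>T$ are iid $\mathcal N(0,\Theta_t)$. By Jensen's inequality and Step 1 with $N=1$, the moments of $\Theta_t$ are uniformly bounded. Therefore

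$$\hat\Theta_t=\frac1N\sum_{u>T}J_{t,u}J_{t,u}^\top\qquad\text{satisfies}\qquad\mathbb E|\hat\Theta_t-\Theta_t|^2\le C/N,$$

with $C$ independent of $N$.

The law of $S$ is thus a uniform limit of uniformly continuous functions on $\mathcal K_0^L\times\mathcal H$. It is uniformly continuous, and by completeness it extends continuously to $\mathcal K^L\times\mathcal H$. The moment bounds extend by Fatou's lemma.

**Step 4: distinct points.** Fix $t$ and $x$, and let $q_l$ be the diagonal entry of $\Gamma^l$ belonging to $\phi_{t,x}$. The event $\{q_{l-1}>0\}$ has positive probability. Conditionally on it, $q_l/(s_{l,t}^2q_{l-1})$ has the law of

$$1+\sum_j\lambda_j^l\big(\sigma(g_j)^2-1\big),\qquad g_j\ \text{iid }\mathcal N(0,1).$$

For $p\ge2$, its $p$-th cumulant is $k_p\sum_j(\lambda^l_j)^p$, where $k_p$ is the $p$-th cumulant of $\sigma(g_1)^2$.

The cumulant generating function of $\sigma(g_1)^2$ is analytic below $1/4$ and diverges there. It is therefore not a polynomial, and infinitely many $k_p$ are non-zero. Power sums along an unbounded set of exponents determine a non-increasing summable sequence, because the first entry at which two such sequences differ dominates for large $p$. So the law of $O$ determines $\lambda$. ∎

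### B.2 Proofs of Theorem 5.1 and Corollary 5.2

For $\lambda\in\mathcal K_0^L$ and a bounded continuous $\psi$, we have

$$\mathbb E_P\psi(O)=\mathbb E_Q[\Lambda(S,h)\psi(O)].$$

By Proposition 4.2, the right-hand side is defined on all of $\mathcal K^L\times\mathcal H$. The function $\Lambda$ is continuous by (5). The bound $\mathbb E_Q\Lambda^2\le\sup_{\mathcal H}e^{R^2}$ extends to the limiting laws by Fatou's lemma. The integrands are thus uniformly integrable, and the right-hand side is continuous in $(\lambda,h)$.

Taking $\psi=1$ shows that the reweighted laws are probability measures. Uniqueness follows from the density of $\mathcal K_0^L$. This proves the theorem.

Apply the theorem for each value of the data, the batches and the test example. By dominated convergence, $\mathcal R$ extends continuously to the compact set $\mathcal K^L\times\mathcal H$. Choose $\delta$ so that $\sup_h|\mathcal R(\lambda,h)-\mathcal R(\lambda',h)|\le\varepsilon/2$ for scalings within distance $\delta$. The corollary follows. ∎

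## C Proof of Theorem 6.2 on feature learning

**Part (a).** Let $\Sigma^l$ be the $2\times2$ matrix of $K^l$ on $\{x,x'\}$. By homogeneity, its law under $Q$ is that of a network with standard Gaussian weights.

Given $\Sigma^{l-1}$, each entry of $\Sigma^l$ is a $\lambda^l$-weighted average of iid sub-exponential variables. The conditional mean has the same diagonal as $\Sigma=\Sigma^{l-1}$, and its off-diagonal entry is

$$\sqrt{\Sigma_{11}\Sigma_{22}}\ \kappa\big(\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}\big).$$

This map is Lipschitz on covariance matrices with diagonal in $[1/2,2]$. On that set, Bernstein's inequality and $\sum_j(\lambda_j^l)^2\le\lambda_*$ show that an entry deviates from its conditional mean by more than $u\le1$ with probability at most $2e^{-cu^2/\lambda_*}$.

Apply this at each layer with tolerance $u/C_L$, which is small enough to keep the diagonals in $[1/2,2]$. For $Y=\min(1,|K^l(x,x')-\kappa^{\circ l}(x\cdot x')|)$, we get

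$$Q(Y>u)\le6L\,e^{-c_Lu^2/\lambda_*}\quad\text{for all }u>0.$$

After decreasing $c_L$, this gives $\mathbb E_Qe^{c_LY^2/\lambda_*}\le2$. By (S.1) and Proposition 4.1, $\mathbb E_PY^2\le C_L\lambda_*(1+R^2)$. The same bound holds under $Q$. The $d_{\rm BL}$ distance between the two laws of $K^l(x,x')$ is at most $\mathbb E_PY+\mathbb E_QY$, which completes part (a).

**Part (b).** Choose $l$ with $\lambda_1^l=\lambda_*$. Take one example $(x,1)$ with $|x|=1$, the loss $\ell(u,y)=-uy$, and $T=C_1=\nu_1=1$. Let $\omega$ be the identity and $W^0=U_0$. Set $W^1_l=U_{0,l}-U_{1,l}$, and leave the other layers unchanged. Then $R=1$.

At $W^0$, define $q=|\phi^{l-1}(x)|^2$, $\delta_j=\partial f/\partial z_j^l$ and $\chi=1/\max(1,|\nabla f|)$. Let $z_j$ be the pre-activation of node $j$ after the step in the null run. In the actual run with the same noise, it is $z_j+\chi q\delta_j$. Since $s_{l,1}^2=2$, the kernel $K^l(x,x)$ is the $\lambda^l$-weighted sum of the squared positive parts of these pre-activations.

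Changing the sign of $W^0_{L+1}$ changes the sign of $\delta_j$ and preserves $z_j$, $\chi$ and $q$. Also, for all real $z$ and $v$,

$$\tfrac12(z+v)_+^2+\tfrac12(z-v)_+^2-z_+^2\ge\tfrac12v^2\,\mathbf 1_{\{z\ge0\}}.$$

If $\delta_1\ne0$, the initial pre-activation of node 1 is positive, so $z_1\ge0$ with conditional probability at least $1/2$. It follows that

$$\mathbb E_PK^l(x,x)-\mathbb E_QK^l(x,x)\ge\tfrac14\lambda_*\,\mathbb E[\chi^2q^2\delta_1^2].\tag{S.7}$$

The derivative of $\phi^l$ with respect to $z^l_1$ has expected squared norm $\lambda_*\mathbf 1_{\{q>0\}}$, given the lower layers. Each later layer preserves this expected squared norm. If its input is non-zero, this follows from the symmetry of Gaussian rows. If its input is zero, the incoming derivative is zero as well. Hence $\mathbb E[q^2\delta_1^2]=\lambda_*\mathbb Eq^2\ge\lambda_*$, because $\mathbb Eq=1$.

Next, $q\delta_1^2\le|\nabla f|^2$. The moment bounds of Appendix B.1 depend on $x$ only through $|x|$, so they give $\mathbb E[\chi^{-2}q^2\delta_1^2]\le C_L$. By Cauchy–Schwarz, $\mathbb E[\chi^2q^2\delta_1^2]\ge\lambda_*^2/C_L$. The difference in (S.7) is thus at least $c_L\lambda_*^3$.

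By Propositions 4.1 and 4.2, $K^l(x,x)$ has second moment at most $C_L$ under both laws. Truncating it at a level $b=C_L\lambda_*^{-3}\ge1$ therefore keeps half of this difference. The test function $\min(u_+,b)/b$ gives $\mathcal F\ge c_L\lambda_*^6$. ∎

## D Proof of Theorem 6.4 (lower bound)

The constant $c$ of the theorem is taken small enough for each step below.

**Step 1: normalisation.** In (3), divide the coefficient vector $(\beta^l_{t,u})_u$ by its norm $s_{l,t}$. If $s_{2,t}=0$, use the vector $(1,0,\dots,0)$ instead. Write $(\hat a_j^t,\hat w_j^t)$ for the resulting weights. Each true layer is a non-negative multiple of the normalised one.

Splitting $U_u=\xi_u+V_u$ gives

$$(\hat a^t_j,\hat w^t_j)=(e_j^t,g_j^t)+\Delta^t_j.$$

For each $t$, the pairs $(e_j^t,g^t_j)$ are iid $\mathcal N(0,I_{1+d})$. Let $V_{u,j}$ be the part of $V_u$ belonging to node $j$, and put $D_j^2=\sum_u|V_{u,j}|^2$. By Cauchy–Schwarz and (4),

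$$|\Delta^t_j|\le D_j\ \text{ for all }t,\qquad\sum_jD_j^2\le R^2.$$

**Step 2: no node captures the budget.** Let $E$ be the event that

$$\sum_j\lambda_j\mathbf 1\{|e_j^t|\ge1,\ g_j^t\cdot\bar x_i\ge1\}\ge0.04\quad\text{for all }t<T\text{ and }i\le n.$$

Each sum has mean at least $0.05$. Hoeffding's inequality gives $\Pr(E^c)\le nT\exp(-2\cdot10^{-4}/\lambda_1)\le0.01$.

At most $4R^2$ nodes have $D_j\ge1/2$, and their total weight is at most $4R^2\lambda_1\le0.01$. So on $E$, both vectors

$$\big(\sqrt{\lambda_j}\,(\hat w^t_j\cdot\bar x_i)_+\big)_j\qquad\text{and}\qquad\big(\sqrt{\lambda_j}\,\hat a^t_j\mathbf 1_{\{\hat w^t_j\cdot\bar x_i>0\}}\bar x_i\big)_j$$

have squared norm at least $0.03/4$.

The two layer blocks of $g_{t+1,i}/\max(C_{t+1},|g_{t+1,i}|)$ are scalar multiples of these vectors, and each has norm at most one. The part belonging to node $j$ therefore has squared norm at most

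$$C\lambda_j\big((\hat a^t_j)^2+(\hat w^t_j\cdot\bar x_i)^2\big)\le C\lambda_j\big((e_j^t)^2+(g_j^t\cdot\bar x_i)^2+D_j^2\big).$$

Apply Cauchy–Schwarz within each batch and sum over the steps. This yields $D_j^2\le C\lambda_jR^2(M_j^2+D_j^2)$, where

$$M_j^2=\frac1{R^2}\sum_{t=1}^T\frac{|B_t|}{\nu_t^2}\sum_{i\in B_t}\big((e_j^{t-1})^2+(g_j^{t-1}\cdot\bar x_i)^2\big).$$

This is a deterministic convex combination of $\chi^2_2$ variables, so $\|M_j\|_p\le C\sqrt p$. Since $C\lambda_1R^2\le1/2$, we conclude that

$$D_j\le M_j\quad\text{for all }j\text{, on }E.\tag{S.8}$$

From now on we work at time $T$ and drop the superscript. By (S.5), the degree-$k$ component of $f$ is a multiple of

$$X=\sum_j\sqrt{\lambda_j}\,\hat a_jY_j,\qquad Y_j=|\hat w_j|\,(\hat w_j/|\hat w_j|)^{\otimes k}.$$

Put $\tau^2=(C_0k/d)^{k-1}$ for a large absolute constant $C_0$. By hypothesis, $R^2(\lambda_1+\tau^2)$ is as small as we wish.

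**Step 3: the component along the target is small.** Let $\psi(a,w)=a|w|(\bar w\cdot w_\star)^k$, so that $\langle X,w_\star^{\otimes k}\rangle=\sum_j\sqrt{\lambda_j}\,\psi(\hat a_j,\hat w_j)$. We have

$$|\nabla\psi|\le\big(|w\cdot w_\star|+(k+1)|a|\big)\,|\bar w\cdot w_\star|^{k-1}.$$

Set $N_j=|e_j|+|g_j\cdot w_\star|+M_j$. On $E$, consider the segment from $(e_j,g_j)$ to $(\hat a_j,\hat w_j)$. Along it, $|a|$ and $|w\cdot w_\star|$ are at most $N_j$. Also $|\bar w\cdot w_\star|\le2N_j/|g_j|$: if $M_j\le|g_j|/2$, this follows from $|w|\ge|g_j|/2$, and otherwise the right-hand side exceeds one. Thus

$$|\nabla\psi|\le H_j:=(k+2)N_j(2N_j/|g_j|)^{k-1}.$$

By Cauchy–Schwarz, $\|N_j\|_{4k}\le C\sqrt k$ and (S.3), we have $\mathbb EH_j^2\le\tau^2$. On $E$,

$$|\langle X,w_\star^{\otimes k}\rangle|\le\Big|\sum_j\sqrt{\lambda_j}\,\psi(e_j,g_j)\Big|+R\Big(\sum_j\lambda_jH_j^2\Big)^{1/2}.$$

The first sum has independent centred terms, and its variance is at most $\tau^2$. So on $E$, outside an event of probability $0.02$,

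$$|\langle X,w_\star^{\otimes k}\rangle|\le20R\tau.\tag{S.9}$$

**Step 4: the noise cannot be cancelled.** Let $\Sigma=\sum_j\lambda_jY_jY_j^\top$, which depends only on the first layer. By Chebyshev's inequality, with probability at least $0.99$,

$$\operatorname{tr}\Sigma\ge\tfrac12\sum_j\lambda_j|g_j|^2-\lambda_1R^2\ge d/4.$$

On $E$, we have $|\hat w_j|\le|g_j|+M_j$. The absolute cosine between $\hat w_j$ and $\hat w_{j'}$ is at most

$$|\bar g_j\cdot\bar g_{j'}|+2M_j/|g_j|+2M_{j'}/|g_{j'}|.$$

For $j\ne j'$, this bound has $L^{4k}$ norm at most $C\sqrt{k/d}$, by (S.3) and $8k\le d/2$. Separating the diagonal terms, we get

$$\mathbb E\big[|\Sigma|^2\mathbf 1_E\big]=\sum_{j,j'}\lambda_j\lambda_{j'}\,\mathbb E\big[\langle Y_j,Y_{j'}\rangle^2\mathbf 1_E\big]\le Cd^2(\lambda_1+\tau^2).$$

Hence the event $E'=\{\operatorname{tr}\Sigma\ge d/4,\ |\Sigma|^2\le100Cd^2(\lambda_1+\tau^2)\}$ has $P$-probability at least $0.97$.

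Under $Q$, the $\hat a_j$ are standard Gaussian and independent of the first layer. So $X$ is conditionally $\mathcal N(0,\Sigma)$, and (S.2) gives

$$Q\big(E'\cap\{|X|^2\le d/8\}\big)\le\exp\Big(-\frac1{C(\lambda_1+\tau^2)}\Big).$$

By (S.1), the $P$-probability of the same event is at most $CR^2(\lambda_1+\tau^2)\le0.01$.

With probability at least $0.9$, we therefore have both (S.9) and $|X|^2>d/8$. The absolute cosine between $X$ and $w_\star^{\otimes k}$ is then at most $1/2$. Projecting onto degree $k$ gives $\|\alpha f-f_\star\|^2\ge\frac34b_k^2$ for every $\alpha$, and (S.5) completes the proof. ∎

## E Proof of Theorem 6.3 (upper bound)

### E.1 Secondary lemma on the dynamics of one node

Let $w_\perp$ be the component of $w$ orthogonal to $w_\star$. Let $p(w)=|w-(w\cdot w_\star)_+w_\star|$ be the distance from $w$ to the target ray. The function $p$ is subadditive and positively homogeneous, and $p(w)\ge|w_\perp|$. From (S.4),

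$$|G|\le1,\qquad G\cdot w_\star\ge0,\qquad|G_\perp|=\frac{\sin^2\theta}\pi,\qquad G(w)\cdot w=|w|\kappa(\cos\theta)\ge(w\cdot w_\star)_+.$$

**Lemma E.1.** *Let $0<\eta\le1/2$, $\tau T\le1$ and $a_0=0$. Suppose that, for $t<T$, we have $w_t\ne0$ and*

$$a_{t+1}=a_t+\eta\hat G_t\cdot w_t+\zeta_t,\qquad w_{t+1}=w_t+\eta a_t\hat G_t+\zeta'_t,\qquad|\hat G_t-G(w_t)|\le\tau.$$

*Define $\rho_t=(1+\eta)^t$, $c_0=e^{-51}/400$ and*

$$N=\sum_{t<T}(|\zeta_t|+|\zeta_t'|),\qquad Z=|w_0|+N,\qquad\delta=N+\tau Z,\qquad A=\sum_{t<T}\eta\,G(w_t)\cdot w_t\ge0.$$

*(a) We have $|a_t|+|w_t|\le2\rho_tZ$. This uses the hypothesis only for the first $t$ steps.*

*(b) We have $p(w_T)\le\rho_T^{1/2}Z+6\rho_T\delta$.*

*(c) Call the node* good *if $3/4\le|w_0|\le2$, $w_0\cdot w_\star\ge-1/10$ and $T\delta\le c_0$. If it is good and $\rho_T\ge2e^{51}$, then $\min(A,\ w_T\cdot w_\star)\ge c_0\rho_T$.*

*Proof.* **(a)** Each step multiplies $|a|+|w|$ by at most $1+\eta(1+\tau)$ and adds the noise. The claim follows from $(1+\eta(1+\tau))^t\le\rho_te^{1/2}$.

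**A simplified recursion.** Without noise, one step satisfies

$$|w_{t+1}|^2-a_{t+1}^2\ge(1-\eta^2|\hat G_t|^2)(|w_t|^2-a_t^2).$$

It therefore preserves the cone $\{|a|\le|w|\}$. For fixed $\hat G_t$, the step is linear. Splitting off the excess $b_t=(|a_t|-|w_t|)_+$ from $a_t$ thus gives

$$b_{t+1}\le(1+\eta(1+\tau))b_t+|\zeta_t|+|\zeta'_t|,$$

and so $b_t\le2\rho_tN$. Since $G(w)\cdot w\ge0$, part (a) also gives $a_t\ge-2\tau\rho_tZ-N$.

Let $a_t'$ be the projection of $a_t$ onto $[0,|w_t|]$. We have shown that $|a_t-a'_t|\le2\rho_t\delta$. Hence

$$a_{t+1}=a_t+\eta G(w_t)\cdot w_t+\text{error},\qquad w_{t+1}=w_t+\eta a'_tG(w_t)+\text{error}.\tag{S.10}$$

The norms of the two errors sum to at most $r_t:=4\eta\rho_t\delta+|\zeta_t|+|\zeta'_t|$, and $\sum_{u<t}r_u\le4\rho_t\delta$.

**(b)** Since $p(G)=\sin^2\theta/\pi$ and $a_t'\sin\theta\le p(w_t)$, equation (S.10) gives

$$p(w_{t+1})\le(1+\eta/\pi)\,p(w_t)+r_t.$$

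We iterate, using $1+\eta/\pi\le(1+\eta)^{1/2}$ and $\sum_{t<T}(1+\eta/\pi)^{T-1-t}\eta\rho_t\le\rho_T/(1-1/\pi)$.

**(c)** Let $H_t=a_t+w_t\cdot w_\star-|w_{t,\perp}|$, and set

$$B(\theta)=G\cdot w_\star-|G_\perp|=\frac{\pi-\theta+\sin\theta\cos\theta-\sin^2\theta}\pi\le1.$$

By (S.10),

$$H_{t+1}\ge H_t+\eta\big(|w_t|\kappa(\cos\theta)+a'_tB(\theta)\big)-2r_t.\tag{S.11}$$

Let $t_0=\lceil50/\eta\rceil$. Then $\rho_{t_0}\le e^{51}$, so $t_0<T$ and $\sum_{t<t_0}r_t\le0.01$. Apart from the errors in (S.10), both $|w_t|$ and $w_t\cdot w_\star$ are non-decreasing. For $t\le t_0$, we thus have $|w_t|\ge0.74$ and $\cos\theta\ge-1/4$.

In this range, $\kappa(\cos\theta)\ge1/5$. Also $B(\theta)\ge0$, because $\pi-\theta\ge1.31$ and $\sin\theta\cos\theta-\sin^2\theta\ge-(1+\sqrt2)/2$. Since $H_0\ge-3$, inequality (S.11) gives $H_{t_0}\ge1$.

For all $\theta\in[0,\pi]$, we have $\theta(1+\cos\theta)\le2\sin\theta$. Therefore

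$$\pi\big(\kappa(\cos\theta)+B(\theta)-1-\cos\theta+\sin\theta\big)=\pi\sin\theta-\sin^2\theta-(1+\cos\theta)(\theta-\sin\theta)\ge0.$$

Together with $B\le1$ and $a'_t\le|w_t|$, this shows that the bracket in (S.11) is at least $H_t-|a_t-a'_t|$. So $H_{t+1}\ge(1+\eta)H_t-3r_t$, and for $t_0\le t\le T$,

$$H_t/\rho_t\ge e^{-51}-9T\delta.$$

On the other hand, $a_t\le|w_t|+2\rho_t\delta$ implies $H_t\le2(w_t\cdot w_\star)_++2\rho_t\delta$. Hence $w_t\cdot w_\star\ge2c_0\rho_t$ for $t_0\le t\le T$. Finally,

$$A\ge\sum_{t_0\le t<T}\eta\,w_t\cdot w_\star\ge2c_0(\rho_T-\rho_{t_0})\ge c_0\rho_T.\qquad∎$$

### E.2 Proof of the theorem

Constants below do not depend on $A_0$, which is chosen last.

**Step 1: hyperparameters.** Use the loss $\frac12(u-y)^2$ and the learning rate $\eta=1/(2\sqrt{\lambda_1})$. Put $\eta_j=\eta\sqrt{\lambda_j}\le1/2$ and $\tau=1/M$. Let $T$ be the first integer at which $\rho_j:=(1+\eta_j)^T$ satisfies $\sum_j\lambda_j\rho_j^2\ge M^4$. Since $\eta_1=1/2$,

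$$M^4\le\sum_j\lambda_j\rho_j^2\le\tfrac94M^4,\qquad T\le C\log(M/\lambda_1),\qquad T/M\le C\sqrt{\varepsilon/A_0}.\tag{S.12}$$

Initialise $a_j=0$ and $w_j\sim\mathcal N(0,s^2I_d/d)$, with $s$ specified in Step 2. Take $\omega$ to be the identity, $C_t=400\,s\,dM^2$ and $\nu_t=\sqrt T/\mu$. Update by

$$W^t=W^{t-1}-(\eta\nu_tC_t/n)\,U_t.$$

This is ordinary full-batch private gradient descent, and it is $\mu$-GDP.

Divide all weights by $s$, so that the network at time $t$ is $s^2F_t$. As long as no gradient is clipped, node $j$ follows the recursion of Lemma E.1 with step $\eta_j$ and

$$\hat G_t=\frac1n\sum_i\big(y_i-s^2F_t(x_i)\big)\sigma'(w^t_j\cdot x_i)\,x_i.$$

The weights $w_j^t$ are almost surely non-zero. Each noise coordinate has standard deviation $200\,dM^2\sqrt T/(n\mu\sqrt{\lambda_1})$. By the hypothesis on $n\mu$, the quantities of the lemma satisfy

$$\|N_j\|_2\le400\,T^{3/2}M^{-3}\le\tau,\qquad\|Z_j\|_2\le2,\qquad\|\delta_j\|_2\le3\tau.$$

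**Step 2: clipping is inactive and the lemma applies.** Let $(a_j^{\circ t},w_j^{\circ t})$ be the weights of the null run with the same noise, and let $F^\circ_t$ be the corresponding network. Its output weights are independent and centred, and they are independent of its first layer. Hence $\mathbb EF_t^\circ(x)^2\le4\tau^2$ whenever $|x|^2=d$.

Each of the following events has probability at least $0.99$:

1. $\sum_j\lambda_j\rho_j^2Z_j^2\le900M^4$;
2. $|F^\circ_t(x_i)|\le20\sqrt{nT}$ for all $t<T$ and all $i$;
3. $\sup_{w\ne0}\big|\frac1n\sum_iy_i\sigma'(w\cdot x_i)x_i-G(w)\big|\le\tau/2$.

The first two follow from Markov's inequality. For the third, each summand has mean $G(w)$ by homogeneity. Take a $1/2$-net of the unit sphere with at most $5^d$ points, and recall that half-spaces through the origin induce at most $(n+1)^d$ patterns on the sample. Symmetrisation and Massart's finite class lemma, with $\mathbb Ey^2\le2$, bound the expected supremum by $Cd\sqrt{\log n/n}\le CM^{-3/2}$.

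Work on these three events, and suppose that the first $t$ steps are unclipped and satisfy the hypothesis of Lemma E.1. Part (a) gives

$$|a^t_j-a_j^{\circ t}|+|w^t_j-w_j^{\circ t}|\le4\eta_jT\rho_jZ_j.\tag{S.13}$$

Since $\sqrt{\lambda_j}\,\eta_j=\lambda_j/(2\sqrt{\lambda_1})$, it follows that

$$|F_t(x_i)|\le|F_t^\circ(x_i)|+\frac{C\sqrt d\,T}{\sqrt{\lambda_1}}\sum_j\lambda_j\rho_j^2Z_j^2\le b:=20\sqrt{nT}+\frac{900\,C\sqrt d\,TM^4}{\sqrt{\lambda_1}}.$$

Choose $s^2=\tau/(4b\sqrt d)$. The network output then changes $\hat G_t$ by at most $\tau/2$, so $|\hat G_t-G(w_j^t)|\le\tau$.

Moreover, each residual is at most $4\sqrt d$ in absolute value. Each per-example gradient thus has norm at most

$$4\sqrt d\cdot s\sqrt{2d}\,\Big(\sum_j\lambda_j\big((a^t_j)^2+|w^t_j|^2\big)\Big)^{1/2}\le4\sqrt2\cdot60\,s\,dM^2<400\,s\,dM^2.$$

By induction, no gradient is ever clipped, and the lemma applies to every node up to time $T$.

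**Step 3: the network is close to a multiple of the target.** Define

$$\alpha=\sum_j\sqrt{\lambda_j}\,A_j\,(w_j^T\cdot w_\star)_+,$$

in which every term is non-negative. Write $a_j^T=A_j+A'_j+a_j^{\circ T}$. By part (a), $A_j\le2\eta_jT\rho_jZ_j$ and $|A'_j|\le2\tau\eta_jT\rho_jZ_j$. Also $|a_j^{\circ T}|\le N_j$.

We use $\|\sigma(w\cdot x)-\sigma(w'\cdot x)\|\le\sqrt2|w-w'|$, then part (b) and (S.13):

$$\begin{aligned}\|F_T-\alpha f_\star\|&\le\|F^\circ_T\|+\sum_j\sqrt{\lambda_j}\Big(\sqrt2A_j\,p(w^T_j)+|A_j'||w^T_j|+\sqrt2N_j|w^T_j-w_j^{\circ T}|\Big)\\&\le\|F^\circ_T\|+\frac{CT}{\sqrt{\lambda_1}}\sum_j\lambda_j\big(\rho_j^{3/2}Z_j^2+\rho_j^2Z_j\delta_j\big).\end{aligned}$$

By Jensen's inequality and (S.12), $\sum_j\lambda_j\rho_j^{3/2}\le CM^3$. Also $\mathbb E[Z_j\delta_j]\le6/M$ and $\mathbb E\|F_T^\circ\|\le2\tau$. Markov's inequality shows that, outside a further event of probability $0.01$,

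$$\|F_T-\alpha f_\star\|\le CTM^3/\sqrt{\lambda_1}.\tag{S.14}$$

**Step 4: the multiple is large.** A node fails to be good with probability at most $Ce^{-cd}+3T\tau/c_0$. This is at most $1/200$ when $d_0$ and $A_0$ are large. By Markov's inequality, with probability at least $0.99$, the good nodes carry at least half of $\sum_j\lambda_j\rho_j^2$.

The nodes with $\rho_j<2e^{51}$ contribute at most $4e^{102}\le M^4/4$ to this sum. Part (c) and $\sqrt{\lambda_j}\ge\lambda_j/\sqrt{\lambda_1}$ then give

$$\alpha\ge c_0^2M^4/(4\sqrt{\lambda_1}).$$

Combining this with (S.14) and (S.12), we obtain, with probability at least $0.95$,

$$\|F_T/\alpha-f_\star\|\le CT/M\le\sqrt\varepsilon/2,$$

provided that $A_0$ is large enough. Since $\|f_\star\|=1$, normalising $F_T/\alpha$ to unit norm at most doubles its distance to $f_\star$. Hence $\big\|f/\|f\|-f_\star\big\|^2\le\varepsilon$. ∎
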